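# Growth of the functional rank in multivariate categorical response regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional rank of a regression with several categorical responses is the smallest number of latent states, independent of the predictors, that make the responses conditionally independent. In this article, we determine its order for the multinomial logit model on the combined categories. For a fixed model with distinct slope vectors, the functional rank over a ball of radius $T$ is bounded, of order $\log T$, or of order $T$, and an explicit function of the slopes decides which. On the whole predictor space it is infinite for almost all slopes. With binary responses and distinct slopes, it is finite exactly when no predictor affects an odds ratio. With Gaussian predictors and unrestricted component functions, the best Kullback–Leibler error attainable with $R$ states in the three regimes is, respectively, eventually zero, $\exp\{-e^{\Theta(R)}\}$ and $\exp\{-\Theta(R^2)\}$. These results rest on a general theorem that attaches an interval of mixing weights to each cell probability. For every strictly positive regression with unimodal conditional distributions, the largest number of separated intervals equals the functional rank, up to factors depending only on the size of the table.

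## 1 Introduction

This article concerns regressions whose response $Y=(Y_1,\dots,Y_M)$ consists of $M\ge2$ categorical variables. Let $Y_m$ take values in $[c_m]=\{1,\dots,c_m\}$ with $c_m\geq 2$. Let $\mathcal Y=[c_1]\times\cdots\times[c_M]$ be the set of $N=\prod_m c_m$ cells. The conditional probability tensor at $x\in\mathbb R^p$ is
$$P_x(y)=\Pr(Y=y\mid X=x),\qquad y\in\mathcal Y .$$
Molstad and Zhang (2022) define the *functional rank* of $\mathbf P=(P_x)$ as the least $R$ for which
$$P_x=\sum_{r=1}^R\delta_r\,Q_{r,x}\qquad\text{for all }x. \tag{1}$$
Here each $Q_{r,x}$ is a rank-one probability tensor, that is, a product distribution. The weights $\delta_r>0$ do not depend on $x$.

At one end of the resulting scale is conditional independence, where $R=1$. At the other end Molstad and Zhang place the *vectorized model*,
$$P_x(y)=\frac{\exp(\alpha_y+\gamma_y^\top x)}{\sum_{z\in\mathcal Y}\exp(\alpha_z+\gamma_z^\top x)}, \tag{2}$$
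pointing in their Section 2.3 to the decomposition with one point mass per cell. That decomposition is valid at each $x$. However, its weights are the cell probabilities, which change with $x$, so it does not have the form (1).

Our objective is to answer the question that this leaves open: *what is the functional rank of the vectorized model?* The answer is unexpected even for two binary responses, where every $P_x$ has rank at most two. Consider
$$P_x(y)\propto\exp\{x(y_1+y_2+\theta y_1y_2)\},\qquad y\in\{0,1\}^2,\quad |x|\le T. \tag{3}$$
The functional rank is one if $\theta=0$ and two if $\theta=-2$. For every other $\theta>-1$ it is asymptotic to $\log T/\log\{(2+\theta)/|\theta|\}$, and for every other $\theta\le-1$ it is of order $T$.

We first relate the question to earlier work. Dunson and Xing (2009) and Johndrow et al. (2017) study the nonnegative rank of a single probability tensor. Montúfar (2013) asks how many product distributions are needed to represent every member of an exponential family, and Montúfar and Morton (2015) obtain lower bounds from modes. These works let the weights vary over the family, so $N/\max_m c_m$ components always suffice.

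Fixed weights appear in the literature on minimum entropy coupling (Kocaoglu et al., 2017). Li (2021) shows that one countably infinite sequence of weights represents every distribution on a finite set, using point masses as components. Finitely many point masses with fixed weights represent only finitely many distributions, so that approach cannot decide whether (1) exists. Our construction borrows the binary expansion and greedy allocation of weights from this literature. Our main tool is a cellwise version of the largest independent part of a table, which underlies the index of fit of Rudas et al. (1994) and the latent independent weight of Pearson and Lladser (2020). We know of no earlier criterion for finite functional rank in (2), and no earlier result on its growth.

We make three contributions. First, we reduce the functional rank to a packing problem for intervals (Theorem 1). Up to factors depending on the size of the table, the reduction gives the rank of any strictly positive unimodal regression. Without unimodality, it gives the rank needed to match all probabilities within a fixed relative error.

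Second, we prove that (2) has exactly three growth regimes, under a condition on ties that holds whenever the slopes are distinct (Theorem 2). For binary responses with distinct slopes, the bounded regime consists of the models in which all predictors are of the "marginal only" type of Molstad and Rothman (2023) (Theorem 3).

Third, under the same condition on ties, we find the rate of the best rank-$R$ approximation when the predictors are Gaussian (Theorem 4). All proofs are in the Supplementary Material.

## 2 Model

### 2.1 Exact and approximate functional rank

Let $d(y,z)$ be the number of coordinates in which cells $y$ and $z$ differ. The cells are *neighbors* if $d(y,z)=1$, and connectedness of a set of cells refers to this relation. Inequalities between tensors are entrywise, and $|S|=\sum_yS(y)$ is the *mass* of $S$. A rank-one tensor always means $S(y)=\prod_m s_m(y_m)$ with nonnegative factors. A function on a product set is *additive* if it has the form $\sum_mA_m(y_m)$.

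In this section, $\mathbf P=(P_x)_{x\in\mathcal X}$ is any family of strictly positive probability tensors. We write $\operatorname{fr}(\mathbf P)$ for its functional rank, which is infinite if (1) is impossible. As in Definition 2 of Molstad and Zhang (2022), the functions $x\mapsto Q_{r,x}$ are unrestricted.

For $\epsilon\ge0$, let $\operatorname{fr}_\epsilon(\mathbf P)$ be the least functional rank of a family $\mathbf Q$ with $e^{-\epsilon}P_x\le Q_x\le e^\epsilon P_x$ for all $x$. Thus $\operatorname{fr}_0=\operatorname{fr}$.

### 2.2 Windows of mixing weights

A component whose weight is far below $P(y)$ cannot supply much of the probability of cell $y$. A very heavy component may also be unable to do so, because it would put too much mass on other cells. The following definition records the range in between.

**Definition 1.** For a strictly positive probability tensor $P$, let
$$w_P(y)=\max\{|S|:\ S\text{ has rank one},\ S\le P,\ S(y)=P(y)\}.$$
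The *window* of $y$ is the interval $[P(y),w_P(y)]$. The *window number* $\nu(\mathbf P)$ is the supremum of the $n$ for which there are windows $[l_1,w_1],\dots,[l_n,w_n]$ with $w_{i+1}\le l_i/2$ for all $i<n$. These windows may come from any cells and any values of $x$.

We call $P$ *unimodal* if every nonempty set $\{y:P(y)\ge t\}$ is connected.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every strictly positive $\mathbf P$.*

*(a) For every $\epsilon\ge0$,*
$$\operatorname{fr}_\epsilon(\mathbf P)\ge \frac{e^{-2\epsilon}}{2M+1}\,\nu(\mathbf P).$$

*(b) For $0<\epsilon\le1$,*
$$\operatorname{fr}_\epsilon(\mathbf P)\le CNM\log(N/\epsilon)\,\nu(\mathbf P).$$

*(c) If $\mathbf U$ is a family of unimodal probability tensors and $B^{-1}U_x\le P_x\le BU_x$ for all $x$, then*
$$\operatorname{fr}(\mathbf P)\le CNM\log(NB)\,\nu(\mathbf U).$$

If every $P_x$ is unimodal, we may take $\mathbf U=\mathbf P$. The functional rank and the window number then agree up to factors depending only on $M$ and $N$.

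Positive rank-one tensors are unimodal, and all their windows contain $1$. Part (c) therefore also shows that any regression within a fixed factor of conditional independence has an exact decomposition (1).

## 3 Functional rank of the vectorized model

### 3.1 Three regimes of growth

From now on $\mathbf P$ is the model (2). Let $R(T)$ and $R_\epsilon(T)$ be the values of $\operatorname{fr}$ and $\operatorname{fr}_\epsilon$ for its restriction to $\{\|x\|_2\le T\}$. The model is held fixed in asymptotic statements, so implied constants may depend on it.

Define
$$E_x(y)=\max_z\gamma_z^\top x-\gamma_y^\top x,$$
$$V_x(y)=\min\Big\{\min_zA(z):\ A\text{ additive},\ A\ge E_x,\ A(y)=E_x(y)\Big\}.$$
Then $0\le V_x(y)\le E_x(y)$. Without intercepts, the window of $y$ is $[e^{-E_x(y)},e^{-V_x(y)}]$ up to constant factors. This leads to the index
$$\rho=\sup\{V_x(y)/E_x(y):\ x\in\mathbb R^p,\ y\in\mathcal Y,\ E_x(y)>0\}\in[0,1],$$
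which depends only on the slopes. We set $\rho=0$ if all slopes are equal.

**Proposition 1.** *Unless all slopes are equal, the supremum defining $\rho$ is attained. Moreover, $\rho=1$ if and only if there are $x$ and $y$ such that $\gamma_y^\top x\ge\gamma_z^\top x$ for every neighbor $z$ of $y$, but not for every cell $z$.*

Thus $\rho=1$ means that changing one response at a time can get stuck before reaching a best cell. Our exact upper bounds use one assumption, which holds whenever the slopes are distinct.

**A1. (Connected ties)** For each vertex $v$ of the convex hull of $\{\gamma_y\}$, the set $\{y:\gamma_y=v\}$ is connected.

**Theorem 2.** *Suppose **A1** holds. As $T\to\infty$,*
$$R(T)\asymp\begin{cases}1,&\rho=0,\\ \log T,&0<\rho<1,\\ T,&\rho=1,\end{cases}$$
*and the functional rank on $\mathbb R^p$ is finite if and only if $\rho=0$. The lower bounds and the case $\rho=1$ do not require **A1**. For every fixed $\epsilon>0$, the displayed orders hold for $R_\epsilon(T)$ without **A1**.*

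Suppose the affine span of the slopes has dimension greater than $\sum_m(c_m-1)$, the number of neighbors of a cell. Then some $x$ ties a cell with all its neighbors while giving another cell a higher score, so $\rho=1$. Linear growth therefore holds for almost all slopes once $p>\sum_m(c_m-1)$.

### 3.2 Models with finite functional rank

The condition $\rho=0$ asks for additive majorants that touch $E_x$ at a given cell and at a mode. It has the form of the condition that a cooperative game has a nonempty core (Shapley, 1967). Imposing it for all $x$ is very restrictive.

Let $\mathcal C_m\subseteq[c_m]$ consist of the categories of response $m$ that occur in a cell whose slope is a vertex of the convex hull of $\{\gamma_y\}$.

**Theorem 3.** *Suppose the slopes are distinct. If $\operatorname{fr}(\mathbf P)<\infty$, then $|\mathcal C_m|\ge2$ for each $m$, and $y\mapsto\gamma_y$ is additive on $\mathcal C_1\times\cdots\times\mathcal C_M$. Consequently:*

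*(a) For Lebesgue-almost every $(\gamma_y)$ and all intercepts, $\operatorname{fr}(\mathbf P)=\infty$.*

*(b) Suppose all responses are binary, or $\mathcal C_m=[c_m]$ for all $m$. Then $\operatorname{fr}(\mathbf P)<\infty$ if and only if $y\mapsto\gamma_y$ is additive.*

Additive slopes mean that no predictor affects any odds ratio between two responses given the rest. The intercepts may still contain interactions of every order. For example, an Ising model with fixed couplings and external fields linear in $x$ has finite functional rank by Theorem 1(c).

### 3.3 Comparison with mixtures of logistic regressions

For estimation, Molstad and Zhang (2022) take each factor of each $Q_{r,x}$ to be a multinomial logistic regression. Our lower bounds apply to this subfamily. When the responses depend on linearly independent combinations of the predictors, we can say exactly where it meets (2).

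**Corollary 1.** *Suppose the slopes are distinct. Suppose also that for some cell $y$ the vectors $\gamma_z-\gamma_y$, with $z$ a neighbor of $y$, are linearly independent. Then (2) agrees on a nonempty open set with a finite mixture (1) having multinomial logistic factors if and only if the responses are conditionally independent given $X$.*

## 4 Statistical analysis of the approximation error

Infinite functional rank does not preclude accurate approximation. Let $X\sim\mathrm N_p(0,\Sigma)$ with $\Sigma$ positive definite, and define
$$\mathcal E(R)=\inf\{\mathbb E\,\mathrm{KL}(P_X\,\|\,Q_X):\ \mathbf Q\text{ measurable},\ \operatorname{fr}(\mathbf Q)\le R\}.$$
This is the error caused by the rank restriction itself, however flexibly the components are modeled.

**Theorem 4.** *Suppose **A1** holds. If $\rho=0$, then $\mathcal E(R)=0$ for all large $R$. Otherwise, as $R\to\infty$,*
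$$\mathcal E(R)=\begin{cases}\exp\{-e^{\Theta(R)}\},&0<\rho<1,\\ \exp\{-\Theta(R^2)\},&\rho=1.\end{cases}$$

## 5 Examples

### 5.1 Two binary responses

For a $2\times2$ table the regimes have a geometric description, and we can identify the leading constant in the logarithmic regime.

**Proposition 2.** *Let $M=2$ and $c_1=c_2=2$.*

*(a) Suppose the slopes are distinct and not collinear. Then $\rho=0$ if $\gamma_{11},\gamma_{12},\gamma_{22},\gamma_{21}$, in this order, form a parallelogram. If they form any other strictly convex planar quadrilateral, then $0<\rho<1$. In all remaining cases $\rho=1$.*

*(b) If **A1** holds and $0<\rho<1$, then*
$$R(T)=\{1+o(1)\}\frac{\log T}{\log(1/\rho)}.$$

In (3), we have $\rho=|\theta|/(2+\theta)$ for $\theta>-1$, and $\rho=1$ for $\theta\le-1$ with $\theta\ne-2$. This gives the rates stated in the introduction.

### 5.2 Role of the assumptions

Assumption **A1** cannot be dropped from Theorem 2. Take $y\in\{0,1\}^3$ and $\gamma_y^\top x=x_1\mathbf 1(y_1=y_2)+x_2y_3$. The functional rank is two when $\alpha_y=0$ and infinite when $\alpha_y=y_1y_3$. With disconnected ties, therefore, the slopes alone do not decide finiteness.

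Some condition on the categories is also needed in Theorem 3(b). The $2\times3$ model with $p=1$ and slopes
$$\begin{pmatrix}7&4&6\\3&0&1\end{pmatrix}$$
has finite functional rank, although its slopes are distinct and not additive. Here $\mathcal C_2=\{1,2\}$.

## 6 Discussion

Almost every vectorized model lies outside every class of finite functional rank. Under **A1** and Gaussian predictors, the approximation error nevertheless decreases faster than exponentially in $R$. Holding the weights constant is thus a severe restriction for exact representation, but an asymptotically mild one for prediction.

Our upper bounds use component functions that may be discontinuous, and their constants grow with $N$. They do not give approximation rates for logistic components. We also leave open the exact functional rank when **A1** fails and $\rho<1$, and the leading constants beyond Proposition 2.

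## References

Dunson, D. B. and Xing, C. (2009). Nonparametric Bayes modeling of multivariate categorical data. *Journal of the American Statistical Association*, 104:1042–1051.

Johndrow, J. E., Bhattacharya, A., and Dunson, D. B. (2017). Tensor decompositions and sparse log-linear models. *Annals of Statistics*, 45:1–38.

Kocaoglu, M., Dimakis, A. G., Vishwanath, S., and Hassibi, B. (2017). Entropic causal inference. In *Proceedings of the AAAI Conference on Artificial Intelligence*.

Li, C. T. (2021). Efficient approximate minimum entropy coupling of multiple probability distributions. *IEEE Transactions on Information Theory*, 67. arXiv:2006.07955.

Molstad, A. J. and Rothman, A. J. (2023). A likelihood-based approach for multivariate categorical response regression in high dimensions. *Journal of the American Statistical Association*, 118. arXiv:2007.07953.

Molstad, A. J. and Zhang, X. (2022). Conditional probability tensor decompositions for multivariate categorical response regression. arXiv:2206.10676.

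Montúfar, G. (2013). Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika*, 49. arXiv:1008.0204.

Montúfar, G. and Morton, J. (2015). When does a mixture of products contain a product of mixtures? *SIAM Journal on Discrete Mathematics*, 29. arXiv:1206.0387.

Pearson, A. and Lladser, M. E. (2020). Hidden independence in unstructured probabilistic models. In *AofA 2020*, LIPIcs 159, article 23.

Rudas, T., Clogg, C. C., and Lindsay, B. G. (1994). A new index of fit based on mixture methods for the analysis of contingency tables. *Journal of the Royal Statistical Society, Series B*, 56:623–639.

Shapley, L. S. (1967). On balanced sets and cores. *Naval Research Logistics Quarterly*, 14:453–460.

# Supplementary Material

## S1 Proof of Theorem 1

We repeatedly use the following fact: if $S$ has rank one, so does $z\mapsto t^{d(y,z)}S(z)$ for $t\geq0$, with the convention $0^0=1$.

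### S1.1 The lower bound

For an interval $I=[l,w]$ and $s>0$, put $\phi(s,I)=\min\{1,\ s/l,\ (w/s)^{1/(M-1)}\}$.

**Lemma S1.** *If $S\le P$ has rank one and $I$ is the window of $y$, then $S(y)/P(y)\le\phi(|S|,I)$.*

*Proof.* Let $\tau=S(y)/P(y)$, which we may assume positive. Clearly $\tau\le\min\{1,|S|/P(y)\}$. The rank-one tensor $S'(z)=\tau^{d(y,z)-1}S(z)$ equals $P$ at $y$ and is at most $S$ elsewhere. Hence $w_P(y)\ge|S'|\ge\tau^{M-1}|S|$. ∎

*Proof of Theorem 1(a).* Suppose $\sum_{r=1}^R\delta_rQ_{r,x}$ is within a factor $e^\epsilon$ of $P_x$ for every $x$. The tensor $e^{-\epsilon}\delta_rQ_{r,x}$ is at most $P_x$, and its mass $s_r=e^{-\epsilon}\delta_r$ does not depend on $x$. By Lemma S1, every window $I$ satisfies
$$\sum_{r=1}^R\phi(s_r,I)\ge e^{-2\epsilon}. \tag{S1}$$

Take windows $I_1,\dots,I_n$ as in Definition 1, fix $s$, and consider $\sum_i\phi(s,I_i)$. At most one window contains $s$, and it contributes $1$. The windows above $s$ contribute at most $\sum_{j\ge0}2^{-j}=2$. Those below $s$ contribute at most $\sum_{j\ge0}2^{-j/(M-1)}\le2(M-1)$. Summing (S1) over the windows gives $ne^{-2\epsilon}\le(2M+1)R$. ∎

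### S1.2 Two lemmas for the upper bounds

We will remove cells one at a time, from least to most probable. The first lemma supplies a rank-one tensor for each removal. The second converts the resulting masses into a single weight vector.

**Lemma S2.** *Let $U$ be a strictly positive probability tensor, and order the cells so that $U(y_1)\ge\cdots\ge U(y_N)$. Suppose $y=y_i$ has an earlier neighbor. Then there is a rank-one $S\le U$, supported on $\{y_1,\dots,y_i\}$, with $S(y)=U(y)$ and $|S|-S(y)\ge w_U(y)/N$.*

*Proof.* If $U(y)\ge w_U(y)/N$, take the restriction of $U$ to $y$ and an earlier neighbor. It has rank one and the required mass.

Otherwise, take $S=\prod_ms_m$ attaining $w_U(y)$. Its largest entry is at least $w_U(y)/N>S(y)$. Set to zero every $s_m(j)$ with $j\ne y_m$ and $s_m(j)\le s_m(y_m)$. This preserves $S(y)$ and the maximum of each factor, and hence the largest entry. Every $z\ne y$ in the remaining support has $U(z)\ge S(z)>S(y)=U(y)$, so it precedes $y$. ∎

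**Lemma S3.** *Let $\mathcal K$ be a finite set of integer powers of two, and let $0<\mu\le1$. There is a probability vector with at most $2+N|\mathcal K|+N\log(2N/\mu)$ entries that has the following property. Suppose $m_1,\dots,m_N\ge0$ sum to one, $m_1\ge\mu$, and each $m_i$ with $i\ge2$ is a sum of distinct elements of $\mathcal K$. Then the entries can be divided into $N$ groups with sums $m_1,\dots,m_N$.*

*Proof.* Let $h$ be the largest power of two not exceeding $\mu/N$, and let $L_0=1/h-N$. Define $k_j=\lceil L_{j-1}/N\rceil$ and $L_j=L_{j-1}-k_j$ until $L_j=0$. Since $L_j\le(1-1/N)L_{j-1}$, this takes at most $1+N\log(2N/\mu)$ steps. Any $N$ nonnegative integers with sum $L_0$ can be obtained by grouping the $k_j$: at step $j$, subtract $k_j$ from the largest remaining integer.

Take as entries the numbers $hk_j$ and $N-1$ copies of each element of $\mathcal K$ below $h$. Their sum is less than $hL_0+Nh=1$. Add one more entry to bring the sum to one.

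For $i\ge2$, write $m_i=hn_i+f_i$ with $n_i$ an integer and $0\le f_i<h$. Since $m_1\ge Nh$, we have $\sum_{i\ge2}n_i\le L_0$. Disjoint groups of the $hk_j$ therefore supply all the $hn_i$. Each $f_i$ is a sum of distinct elements of $\mathcal K$ below $h$, which we take from the copies reserved for $i$. The unused entries sum to $m_1$. ∎

### S1.3 The upper bounds

*Proof of Theorem 1(c).* We may assume $\nu=\nu(\mathbf U)<\infty$.

*Step 1: choice of scales.* We find a set $\mathcal L$ with $|\mathcal L|\le\nu$ such that each window $[l,w]$ of $\mathbf U$ satisfies
$$l\le\ell\le4w\quad\text{for some }\ell\in\mathcal L. \tag{S2}$$
Let $\ell$ be the supremum of the left endpoints, and put it in $\mathcal L$. Select a window whose left endpoint exceeds $\ell/2$. Discard all windows whose right endpoint exceeds $\ell/4$, since they satisfy (S2). Repeat with the remaining windows. The selected windows are separated as in Definition 1, so there are at most $\nu$ rounds.

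Put $\kappa=1/(2NB^2)$ and $\eta=\kappa^M/(8NB)$. Let $u_\ell$ be the largest power of two not exceeding $\eta\ell$. Let $\mathcal K$ consist of the powers of two in $\bigcup_{\ell\in\mathcal L}[u_\ell,2B\ell]$. Then
$$|\mathcal K|\le\nu\{1+\log_2(4B/\eta)\}=O\{\nu M\log(NB)\}.$$

*Step 2: decomposition at one $x$.* Write $P=P_x$ and $U=U_x$. Order the cells by nonincreasing $U$ so that each cell after the first has an earlier neighbor. This is possible because each superlevel set is connected, and can thus be grown from the previous one by adding neighbors.

Start with the residual $G=P$, and process $y_N,\dots,y_2$ in turn. Each step subtracts a rank-one tensor that exhausts the current cell, vanishes on the processed cells, and is at most $P(z)/(2N)$ at every other cell $z$. Thus $P/2\le G\le P$ on the unprocessed cells throughout.

At $y=y_i$, take $S$ from Lemma S2, and take $\ell$ from (S2) for the window of $y$ in $U$. Define
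$$S_t(z)=\frac{G(y)}{U(y)}\,t^{d(y,z)}S(z),\qquad0\le t\le\kappa .$$
The ratio $G(y)/U(y)$ lies in $[1/(2B),B]$. We have $S_t(y)=G(y)$, and $S_t(z)\le B\kappa U(z)\le P(z)/(2N)$ for $z\ne y$. So any $S_t$ may be subtracted. Its mass is continuous in $t$, with
$$|S_0|=G(y),\qquad|S_\kappa|-G(y)\ge\frac{\kappa^M}{2B}\cdot\frac{w_U(y)}N\ge\eta\ell\ge u_\ell .$$
We can therefore choose $t$ so that $m_i=|S_t|$ is the least multiple of $u_\ell$ that is at least $G(y)$. Since $m_i\le B\ell+u_\ell\le2B\ell$, its binary expansion uses only elements of $\mathcal K$. Subtract this $S_t$.

The final residual is a point mass at $y_1$, of mass $m_1\ge P(y_1)/2\ge1/(2NB)$. Hence $P$ is a sum of $N$ rank-one tensors with masses $m_1,\dots,m_N$.

*Step 3: common weights.* Apply Lemma S3 with $\mu=1/(2NB)$. The resulting weight vector does not depend on $x$ and has $O\{NM\log(NB)\nu\}$ entries. At each $x$, assign to every weight in group $i$ the $i$th rank-one tensor, normalized to mass one. This gives (1). ∎

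*Proof of Theorem 1(b).* Use the same construction with $\mathbf U=\mathbf P$, with $B=1/\epsilon$, and with any nonincreasing order of the cells. The only new case is a cell $y=y_i$, $i\ge2$, with no earlier neighbor.

In this case, a tensor $S$ attaining $w_P(y)$ has $S(z)\le P(z)\le S(y)$ at each neighbor $z$. Each factor of $S$ is thus largest at $y_m$, so $w_P(y)\le NP(y)$. It follows that
$$u_\ell\le4N\eta P(y)\le\epsilon P(y)/(4N).$$
Use a point mass at $y$, whose mass $m_i$ is $G(y)$ rounded down to a multiple of $u_\ell$. Add the remainder to the final point mass at $y_1$.

Each such cell loses at most a fraction $\epsilon/(4N)$ of its probability. The cell $y_1$ gains at most $\epsilon/(4N)\le\epsilon P(y_1)/4$. The resulting probability tensor is within a factor $e^\epsilon$ of $P$, and Step 3 applies unchanged. ∎

## S2 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Fix cells $y,z$ and a vector $E\in\mathbb R^{\mathcal Y}$. Minimizing $A(z)$ over additive $A\ge E$ with $A(y)=E(y)$ is a linear program. It is bounded below by $E(z)$, and $A=E(y)+Kd(y,\cdot)$ is feasible for large $K$. By duality, its value is the maximum of finitely many linear functions of $E$.

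It follows that $\mathbb R^p$ is a finite union of polyhedral cones on each of which all the $E_x(y)$ and $V_x(y)$ are linear in $x$. Each cone is finitely generated, and $0\le V\le E$. The largest ratio $V/E$ is therefore attained at a generator.

It remains to show that $V_x(y)=E_x(y)$ exactly when no neighbor of $y$ has a smaller value of $E_x$. If none has, every feasible $A$ satisfies $A(z)\ge A(y)$ at all neighbors $z$. Being additive, $A$ is then minimized at $y$. Conversely, for any neighbor $z$, some feasible $A$ agrees with $E_x$ at both $y$ and $z$: give large values to the categories used by neither cell. Hence
$$V_x(y)\le E_x(z)\quad\text{for every neighbor }z\text{ of }y, \tag{S3}$$
which completes the proof. ∎

Let $\mathbf U$ be the model (2) without intercepts. Then $U_x=e^{-E_x}/Z_x$ with $1\le Z_x\le N$. Also $B^{-1}U_x\le P_x\le BU_x$, where $B=\exp(\max\alpha-\min\alpha)$. A subscript $T$ denotes restriction to $\|x\|_2\le T$.

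**Lemma S4.** *The window $[l,w]$ of $y$ in $U_x$ satisfies*
$$e^{-E_x(y)}/N\le l\le e^{-E_x(y)},\qquad e^{-V_x(y)}/N\le w\le Ne^{-V_x(y)}. \tag{S4}$$
*If $\rho=0$, then $\nu(\mathbf U)\le1+\log_2N$. If $0<\rho<1$, then $\nu(\mathbf U_T)=\log T/\log(1/\rho)+O(1)$. If $\rho=1$, then $\nu(\mathbf U_T)\asymp T$.*

*Proof.* The bounds on $l$ are immediate. An optimal $A$ for $V_x(y)$ gives the feasible tensor $e^{-A}/Z_x$, which proves the lower bound on $w$.

Conversely, take $S$ attaining $w$, and replace the zeros of its factors by small positive numbers. It remains feasible because $U_x$ is positive. Now $A=-\log(Z_xS)$ is feasible for $V_x(y)$, so every entry of $S$ is at most $e^{-V_x(y)}$. This proves (S4).

Consider separated windows $[l_i,w_i]$, $i\le n$. If $\rho=0$, then $1/N\le w_n\le2^{1-n}$, which proves the first claim. In general, put $\lambda_i=-\log l_i$. On the ball of radius $T$, separation and (S4) give
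$$0\le\lambda_i\le O(T),\qquad\lambda_{i+1}\ge\lambda_i+\log2,\qquad\lambda_i\le-\log w_{i+1}\le\rho\lambda_{i+1}+\log N .$$
The first two relations imply $n=O(T)$. If $0<\rho<1$, the third reads $\lambda_{i+1}-b\ge(\lambda_i-b)/\rho$, where $b=\log N/(1-\rho)$. Since $\lambda_i-b\ge1$ after a bounded number of steps, $n\le\log T/\log(1/\rho)+O(1)$.

For the lower bounds, use Proposition 1 and homogeneity to choose $x_0,y$ with $E_{x_0}(y)=1$ and $V_{x_0}(y)=\rho>0$. Given $K\ge2$, define
$$t_1=1,\qquad\rho\,t_{i+1}=t_i+\log(KN^2). \tag{S5}$$
By (S4), the windows of $y$ at the points $t_ix_0$ satisfy $w_{i+1}\le l_i/K$. We have $t_i=O(i)$ if $\rho=1$, and $t_i=O(\rho^{-i})$ otherwise. Counting the points in the ball proves the lower bounds. ∎

*Proof of Theorem 2.* Theorem 1(a) gives
$$R(T)\ge R_\epsilon(T)\ge\operatorname{fr}_{\epsilon+\log B}(\mathbf U_T)\gtrsim\nu(\mathbf U_T).$$
With Lemma S4, this proves all the lower bounds.

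For the approximate upper bounds we may assume $\epsilon\le1$. Parts (a) and (b) of Theorem 1 give
$$R_\epsilon(T)\lesssim\nu(\mathbf P_T)\lesssim\operatorname{fr}_{1+\log B}(\mathbf P_T)\le\operatorname{fr}_1(\mathbf U_T)\lesssim\nu(\mathbf U_T).$$

On the ball, $P_x$ is within a factor $e^{O(T)}$ of the uniform tensor, which is unimodal and has window number one. Theorem 1(c) thus gives $R(T)=O(T)$ for every model.

Finally, suppose $\rho<1$ and **A1** holds. By Theorem 1(c) and Lemma S4, it suffices to show that every $U_x$ is unimodal. Choose $x'$ near $x$ so that distinct slopes have distinct scores $\gamma_y^\top x'$, and so that all strict inequalities between scores at $x$ persist. Every superlevel set of $U_x$ is then a superlevel set of $U_{x'}$. The maximizers of $U_{x'}$ are the cells whose slope equals one particular vertex, and they form a connected set by **A1**. By Proposition 1, every other cell has a strictly more probable neighbor, and hence an increasing path to that set. All superlevel sets are therefore connected. ∎

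## S3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Suppose $\operatorname{fr}(\mathbf P)<\infty$. Then $\rho=0$, so $V_x(y)=0$ for all $x$ and $y$.

The hyperplanes $(\gamma_y-\gamma_z)^\perp$, $y\ne z$, divide $\mathbb R^p$ into open chambers. On a chamber $F$, the function $E_x$ has a unique zero $y^F$, and $\mathcal C_m$ is the set of values taken by $y^F_m$. For every $x\in F$ and every cell $z$, there is an additive $A$ with
$$A\ge E_x,\qquad A(z)=E_x(z),\qquad A(y^F)=0. \tag{S6}$$
In particular, $y^F$ is the unique minimizer of $A$.

*Step 1: the best category of one response does not depend on the others.* Suppose $z_m\ne y^F_m$, and let $z'$ be $z$ with its $m$th coordinate replaced by $y^F_m$. For $A$ as in (S6), additivity gives
$$E_x(z')\le A(z')<A(z)=E_x(z).$$
So on $F$, category $y^F_m$ has strictly the highest score, whatever the values of the other responses. On $-F$ it has strictly the lowest. Hence $|\mathcal C_m|\ge2$.

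*Step 2: crossing a wall.* For chambers $F_1,\dots,F_M$, let $\Gamma(F_1,\dots,F_M)$ be the slope of the cell $(y_1^{F_1},\dots,y_M^{F_M})$. Suppose $F$ and $F'$ share a wall in the hyperplane $H$. Let $J$ be the change in $\Gamma$ when one argument moves from $F'$ to $F$. By Step 1, $J^\top x\ge0$ on $F$ and $J^\top x\le0$ on $F'$. Thus $J^\top x=0$ on the wall, and $J\in H^\perp$.

*Step 3: $\gamma$ is additive on the box $\prod_m\{y_m^F,y_m^{F'}\}$.* Let $v$ be a normal to $H$ with $v^\top x>0$ on $F$. By Step 2, $\gamma_y=\gamma_{y^F}+h(y)v$ on the box, for a real function $h$.

Apply (S6) on $F$ with $z=y^{F'}$, and on $F'$ with $z=y^F$. After rescaling and shifting, we obtain additive functions with $A_1\le h\le A_2$ on the box and with equality at $y^F$ and $y^{F'}$. An additive function has the same sum over every pair of opposite corners. The nonnegative additive function $A_2-A_1$ therefore vanishes on the box, and $h$ is additive.

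*Step 4: $J$ does not depend on the other arguments.* Move another argument across a wall in a hyperplane $H'\ne H$. The resulting change in $J$ is a mixed second difference of $\Gamma$. By Step 2 it lies in both $H^\perp$ and $H'^\perp$, so it is zero. Every chamber can be joined to $F$ or to $F'$ by crossing walls that are not in $H$. We may therefore move all the other arguments into $\{F,F'\}$ without changing $J$. There $J$ is constant by Step 3.

Any two chambers are joined by a sequence of wall crossings. Hence the effect of changing one argument of $\Gamma$ never depends on the others. This is additivity on $\prod_m\mathcal C_m$.

For (a), almost every array of slopes has distinct entries and is additive on no $2\times2$ subtable. For (b), necessity follows from what we have proved, since $|\mathcal C_m|\ge2$ forces $\mathcal C_m=[c_m]$ for a binary response. Conversely, additive slopes make every $U_x$ rank one, and Theorem 1(c) applies. ∎

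*Proof of Corollary 1.* Under conditional independence, (2) is a product of multinomial logistic regressions. Conversely, suppose (2) equals a finite logistic mixture on an open set. By analyticity they agree on $\mathbb R^p$.

Linear independence and Step 1 above give $\mathcal C_m=[c_m]$ for all $m$. By Theorem 3,
$$\gamma_z=\gamma_y+\sum_mb_m(z_m),\qquad b_m(y_m)=0.$$
The scores $b_m(j)^\top x$, for all $m$ and $j\ne y_m$, can be prescribed freely.

Let $\beta_{mrj}$ be the slope of category $j$ of response $m$ in component $r$. If $j$ uniquely maximizes $b_m(\cdot)^\top v$, then $\Pr(Y_m=j\mid X=tv)\to1$ as $t\to\infty$. The same must hold in each component, so $\beta_{mrj}^\top v\ge\beta_{mrk}^\top v$ for all $k$.

By continuity, $\beta_{mrj}^\top v=\beta_{mrk}^\top v$ whenever $j$ and $k$ are the only maximizers. Such $v$ form a nonempty relatively open subset of $\{b_m(j)-b_m(k)\}^\perp$. Thus $\beta_{mrj}-\beta_{mrk}$ is a multiple of $b_m(j)-b_m(k)$. The distribution of $Y_m$ therefore depends on $x$ only through the scores of response $m$.

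Set these scores to zero. Let the other scores diverge so that the other responses concentrate on a given configuration $z_{-m}$. The distribution of $Y_m$ stays fixed, and it converges to the distribution proportional to $\exp\alpha_{(\cdot,z_{-m})}$. The latter therefore does not depend on $z_{-m}$. As this holds for each $m$, the intercepts are additive, and the responses are conditionally independent. ∎

## S4 Proof of Theorem 4

The case $\rho=0$ follows from Theorem 2. Below, $T$ is large, and $c,C$ are positive constants that may change between occurrences.

Suppose $R\ge R(T)$. Let $Q_x=P_x$ on the ball of radius $T$, and let $Q_x$ be uniform outside it. The uniform tensor has rank one and is compatible with any weights. Hence
$$\mathcal E(R)\le(\log N)\Pr(\|X\|_2>T)\le e^{-cT^2}.$$

Now suppose $R<R_1(T)$. Let $\mathbf Q$ have a decomposition with a weight vector $\delta$ of length at most $R$. Let $\mathcal M_\delta$ be the set of all mixtures of rank-one probability tensors with these weights. For some $x_0$ in the ball, no member of $\mathcal M_\delta$ is within a factor $e$ of $P_{x_0}$.

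All entries of $P_{x_0}$ are at least $\pi=e^{-CT}$, so its $\ell_1$ distance from $\mathcal M_\delta$ is at least $\pi/2$. Since $x\mapsto P_x$ is Lipschitz, $\|P_x-Q_x\|_1\ge\pi/4$ whenever $\|x-x_0\|_2\le c\pi$. This small ball has probability at least $e^{-CT^2}$. Pinsker's inequality now gives $\mathcal E(R)\ge e^{-CT^2}$.

When $\rho=1$, Theorem 2 lets us take $T=cR$ in the upper bound and $T=CR$ in the lower bound. When $0<\rho<1$, it lets us take $T=e^{cR}$ and $T=e^{CR}$. ∎

## S5 Proofs for Section 5

We begin with an estimate for $M=2$. Suppose $y$ differs in both coordinates from a zero of $E_x$. Write $E=E_x(y)$, and let $E',E''$ be the values of $E_x$ at the other two corners of the resulting $2\times2$ subtable. Give $y$ and these two corners the values $E$, $E'$ and $\max(E'',E-E')$. Extend additively, using large values for all other categories. This function is feasible for $V_x(y)$, so
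$$V_x(y)\le\max(E'+E''-E,\,0). \tag{S7}$$
In a $2\times2$ table with $E\ge\max(E',E'')$, equality holds, because all four values of any feasible function are at least the right side.

*Proof of Proposition 2(a).* By Proposition 1 and Farkas' lemma, $\rho<1$ exactly when the following holds at each cell: the slope difference to the opposite cell lies in the cone generated by the differences to the two neighbors. A strictly convex planar quadrilateral has this property.

Conversely, the property makes the four points coplanar. Since they are not all collinear, it also implies that no three are collinear. Each side then has the other two points in the same open half-plane, so the quadrilateral is strictly convex. Finally, Theorems 2 and 3(b) show that $\rho=0$ exactly when $\gamma_{11}+\gamma_{22}=\gamma_{12}+\gamma_{21}$. ∎

*Proof of Proposition 2(b).* For the lower bound, fix $K\ge2$. The recursion (S5) gives $n=\log T/\log(1/\rho)-O_K(1)$ windows of $\mathbf U_T$, separated by factors of $K$. A decomposition of $\mathbf P_T$ with $R$ terms satisfies (S1) for these windows, with $\epsilon=\log B$.

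Call $s$ *near* $[l,w]$ if $l/\sqrt K<s<w\sqrt K$. Each $s_r$ is near at most one window. Its total contribution to (S1) over the other windows is at most $4/\sqrt K$. At least $n-R$ windows have no $s_r$ near them, so
$$(n-R)B^{-2}\le4R/\sqrt K.$$
Let $T\to\infty$ and then $K\to\infty$.

For the upper bound, let $K$ be a large constant. Consider first the $x$ with $\max_yV_x(y)\le K$. On this set, the windows of $\mathbf U$ have right endpoints bounded away from zero, so their window number is finite. Each $U_x$ is unimodal by Section S2. Theorem 1(c) therefore covers all these $x$ with one finite weight vector.

Now suppose $V_x(y)>K$ for some $y$. By (S3), the zero of $E_x$ is the cell opposite $y$. Relabel the categories so that
$$P_x=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad d=P_x(y).$$
By (S7), $\log(ad/bc)\ge K-O(1)$, so $ad\ge bc$ if $K$ is large. We then have the nonnegative rank-one decompositions
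$$P_x=\begin{pmatrix}a&b\\sa&sb\end{pmatrix}+\begin{pmatrix}0&0\\c-sa&d-sb\end{pmatrix},\qquad0\le s\le c/a,$$
$$P_x=\begin{pmatrix}a-sc&b-sd\\0&0\end{pmatrix}+\begin{pmatrix}sc&sd\\c&d\end{pmatrix},\qquad0\le s\le b/d .$$
The mass of the second term takes every value in $[d,(b+d)(c+d)/d]$.

The mass of a rank-one matrix equals a row sum times a column sum, divided by their common positive entry. The upper endpoint is therefore at least $B^{-3}w_{U_x}(y)$. By (S4), there is a constant $K_0$, independent of $K$, such that the weights $(e^{-t},1-e^{-t})$ represent $P_x$ whenever
$$\rho E_x(y)+K_0\le t\le E_x(y)-K_0. \tag{S8}$$

For $j\ge0$, put $t_j=\rho^{-j}+K_0(1+\rho)/(1-\rho)$, so that $t_j=\rho(t_{j+1}+K_0)+K_0$. Take $K\ge t_0+K_0$. Since $E_x(y)>K$, there is a largest $j$ with $t_j\le E_x(y)-K_0$. By the recursion, this $t_j$ satisfies (S8). For $\|x\|_2\le T$, we have $j\le\log T/\log(1/\rho)+O(1)$.

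Cut $[0,1]$ at these points $e^{-t_j}$ and at the partial sums of the earlier weight vector. The lengths of the pieces refine every weight vector we have used. Hence $R(T)\le\log T/\log(1/\rho)+O(1)$. ∎

*The model (3).* For $\theta>-1$, **A1** holds. By (S3), only the cell opposite the mode can have $V_x>0$. At that cell, $(E,E',E'')$ equals $|x|(2+\theta,1,1)$ for $x<0$ and $x(2+\theta,1+\theta,1+\theta)$ for $x>0$. The equality case of (S7) gives $\rho=|\theta|/(2+\theta)$.

For $\theta\le-1$ and $x<0$, both $(0,0)$ and $(1,1)$ score at least as high as their neighbors. Their scores differ unless $\theta=-2$, and then Proposition 1 gives $\rho=1$. For $\theta=-2$, the response $Y_1$ is a fair coin at every $x$ and can serve as the latent state.

*The examples in Section 5.2.* In the first example with $\alpha=0$, the response $Y_1$ again serves as a fair latent state. Now take $\alpha_y=y_1y_3$, and suppose a finite weight vector $\delta$ works. The set $\mathcal M_\delta$ is compact, so it contains the limits of $P_x$ as $x_1\to\infty$.

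These limits are supported on $\{y_1=y_2\}$, so $Y_1$ is constant in each rank-one component. The limiting value of $\Pr(Y_1=1)$ must therefore be one of the finitely many subset sums of $\delta$. But it equals
$$\frac{1+e^{1+x_2}}{2+e^{x_2}+e^{1+x_2}},$$
which takes infinitely many values. This is a contradiction.

In the second example, for either sign of $x$, two cells differ from the mode in both coordinates. They have $(E,\,E'+E'')=|x|(7,7)$ and $|x|(6,5)$. By (S3) and (S7), $\rho=0$. The slopes are distinct, so Theorem 2 gives finite functional rank. ∎
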